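\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\erfc}{erfc}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A short proof of the pairwise error bound for channel decoding with a-priori information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider binary antipodal transmission over the AWGN channel. The decoder holds a copy of the message with independent bit errors, and weights it by a fixed, possibly wrong, estimate of its reliability. Abrardo bounded the pairwise error probability of this decoder by $e^{-rd\gamma_b}A^w$. Here $d$ and $w$ are the distances between the codewords and between the messages, $r\gamma_b$ is the signal-to-noise ratio per coded bit, and $A$ depends on the true and estimated reliabilities. We prove this bound, for all values of the parameters, from one identity and one inequality. The proof is a compact form of the classical Bhattacharyya argument, and it evaluates no Gaussian integral or binomial sum. For $d\ge1$ the same identity gives the exact prefactor at high signal-to-noise ratio. It also shows that Abrardo's approximation $\frac12\erfc(\sqrt{rd\gamma_b})A^w$ is a true upper bound when $d\ge1$ and $A\le1$.
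\end{abstract}

\section{Introduction}

A channel decoder often knows something about the message before it looks at the channel output. This a-priori information (API) may come from redundancy left in the source, or from a correlated message sent by another node. It is easily included in the decoding metric, but its weight in the metric depends on a reliability which the receiver can only estimate.

Error probabilities in presence of API were studied by Hagenauer \cite{Hag}. Abrardo \cite{Abr0} averaged them over the errors of the API for a known reliability $\rho$. In \cite{Abr} he let the decoder use an estimate $\tilde\rho$ instead. The main result of that paper is the pairwise error bound
\begin{equation}\label{main}
P_e(d,w)\le e^{-rd\gamma_b}A^w,\qquad
A=\rho\sqrt{\frac{1-\tilde\rho}{\tilde\rho}}+(1-\rho)\sqrt{\frac{\tilde\rho}{1-\tilde\rho}},
\end{equation}
whose notation is recalled in Section II. It separates the effect of the channel from that of the API, and the code design criterion of \cite{Abr} is read off from it. Code design with API was developed further in \cite{AF}.

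The derivation of (\ref{main}) in \cite{Abr} has five stages.\footnote{Equation numbers and comparisons refer to the arXiv version of \cite{Abr}.} It computes the conditional error probability as an $\erfc$, averages it over a binomial law, drops a quadratic term from the argument, applies an exponential bound for $\erfc$, and sums the binomial series. As written, it also needs the API to be weak relative to the channel. With $\tilde L=\ln\frac{\tilde\rho}{1-\tilde\rho}$, equations (11)--(13) of \cite{Abr} lose the sign of the argument of $\erfc$ when $w|\tilde L|>4rd\gamma_b$, and equation (15) has negative radicands when $w|\tilde L|>2rd\gamma_b$. A further case distinction would repair this.

In this paper we avoid all five stages. We write the two channel densities relative to the Gaussian density centered halfway between the two signals. This one identity describes the error event, produces the factor $e^{-rd\gamma_b}$, and shows how to bound what is left. No case distinction is needed, even for $d=0$.

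The principle behind the proof is not ours. It is the exponential change of measure that underlies the Chernoff and Bhattacharyya bounds \cite{Che,VO}. The API acts as a binary symmetric channel in parallel with the Gaussian one (see \cite{SG} for bounds on parallel channels), and $A$ is its mismatched Bhattacharyya parameter (see \cite{Als}). The textbook recipe therefore also leads to (\ref{main}): one applies Markov's inequality to the square root of the metric ratio, factors the expectation, and evaluates a Gaussian exponential moment. Our saving over that recipe is modest, since we only merge its steps and remove the Gaussian moment. However, our version stays exact until its last step. We use this to prove that an approximation which \cite{Abr} checks numerically is an upper bound whenever $d\ge1$ and $A\le1$. We are not aware of an earlier proof of that fact.

Section II contains the model and the whole proof of (\ref{main}). Section III gives the refinements. Sections IV and V deal with uncoded and coded transmission, and Section VI concludes.

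\section{Pairwise error probability bound}

A message $\mathbf x\in\{0,1\}^k$ is mapped to a codeword $\mathbf c(\mathbf x)\in\{0,1\}^n$ by an arbitrary encoder of rate $r=k/n$. The transmitted signal $\mathbf s(\mathbf x)$ has entries $\sqrt{2r\xi_b}\,(1-2c_i(\mathbf x))$, where $\xi_b>0$ is the energy per bit. When $\mathbf x_t$ is sent, the receiver observes
\[
\mathbf z=\mathbf s(\mathbf x_t)+\boldsymbol\eta ,
\]
where the $\eta_i$ are independent Gaussian terms with mean zero and variance $N_0$. We set $\gamma_b=\xi_b/N_0$.

The receiver also holds a word $\tilde{\mathbf x}$. Each of its bits agrees with the corresponding bit of $\mathbf x_t$ with probability $\rho\in[0,1]$, independently of the other bits and of the noise. Given a fixed estimate $\tilde\rho\in(0,1)$, the decoder maximizes
\begin{equation}\label{metric}
f(\mathbf z|\mathbf x)\,q(\mathbf x),\qquad
q(\mathbf x)=\prod_{i:\,x_i=\tilde x_i}\tilde\rho\ \prod_{i:\,x_i\ne\tilde x_i}(1-\tilde\rho),
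\end{equation}
where $f(\cdot|\mathbf x)$ is the Gaussian density with mean $\mathbf s(\mathbf x)$ and covariance $N_0I$. This is the decoder of \cite{Abr}.

Fix a competing message $\mathbf x_e$. Let $w$ be its Hamming distance from $\mathbf x_t$, and let $d$ be the Hamming distance between the two codewords. We denote by $P_e(d,w)$ the probability that the metric of $\mathbf x_e$ is at least that of $\mathbf x_t$, so that ties count as errors. The subscripts $t$ and $e$ on $\mathbf s$, $f$ and $q$ refer to these two messages.

We now prove (\ref{main}). The API enters only through $V=\sqrt{q_e/q_t}$. This is a product of $w$ independent factors, one for each position where the messages differ. Each factor equals $\theta=\sqrt{(1-\tilde\rho)/\tilde\rho}$ with probability $\rho$, and $1/\theta$ otherwise. Hence
\begin{equation}\label{EV}
\E V=A^w .
\end{equation}
Write $\mathbf s_t=\mathbf m+\mathbf h$ and $\mathbf s_e=\mathbf m-\mathbf h$, so that $\|\mathbf h\|^2=2rd\xi_b$. Let $f_0$ be the Gaussian density with mean $\mathbf m$ and covariance $N_0I$. Expanding the square $\|\mathbf z-\mathbf m\mp\mathbf h\|^2$ gives
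\begin{equation}\label{mid}
f_t=e^{-rd\gamma_b}Zf_0,\qquad f_e=e^{-rd\gamma_b}Z^{-1}f_0,\qquad
Z=e^{\langle\mathbf z-\mathbf m,\mathbf h\rangle/N_0}.
\end{equation}
The error event $f_tq_t\le f_eq_e$ is therefore the event $Z\le V$. Since $V$ is independent of the noise and $f_0$ has total mass one,
\begin{equation}\label{key}
P_e(d,w)=e^{-rd\gamma_b}\,\E\int_{Z\le V}Zf_0\,d\mathbf z\ \le\ e^{-rd\gamma_b}\,\E V=e^{-rd\gamma_b}A^w .
\end{equation}
This completes the proof of the main result.

\begin{theorem}\label{T1}
In the above model, $P_e(d,w)\le e^{-rd\gamma_b}A^w$ for all $d,w\ge0$, $\gamma_b>0$, $\rho\in[0,1]$ and $\tilde\rho\in(0,1)$.
\end{theorem}

The bound equals $e^{-r\gamma_b(d+\alpha w)}$ with $\alpha=\ln(1/A)/(r\gamma_b)$. When $A<1$, the largest pairwise bound of a code is thus minimized by maximizing the least value of $d+\alpha w$. This is the design criterion of \cite{Abr}: codewords which are close should carry messages which are far apart.

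\section{Refinements of the bound}

Theorem \ref{T1} does not depend on this section, in which we keep the integral in (\ref{key}) instead of bounding it. Assume $d\ge1$ and put $a=\sqrt{2rd\gamma_b}$. Under $f_0$, the variable $\ln Z$ is Gaussian with mean zero and variance $\|\mathbf h\|^2/N_0=a^2$. The equality in (\ref{key}) then reads
\begin{equation}\label{G}
P_e(d,w)=\E\,G(V),\qquad G(v)=\int_0^v g(u)\,du,\qquad
g(u)=\frac{e^{-a^2/2}}{a\sqrt{2\pi}}\,e^{-(\ln u)^2/(2a^2)} .
\end{equation}
The substitution $u=e^{a(a-t)}$ gives
\begin{equation}\label{Gerfc}
G(v)=\frac12\erfc\Big(\frac{a^2-\ln v}{a\sqrt2}\Big),\qquad\text{so that}\qquad
G(1)=\frac12\erfc\big(\sqrt{rd\gamma_b}\big).
\end{equation}
The law of $V$ is described by the number $j$ of API errors in the $w$ positions where the messages differ:
\begin{equation}\label{law}
V=\theta^{\,w-2j}\quad\text{with probability}\quad p_j=\binom wj\rho^{w-j}(1-\rho)^j,\qquad 0\le j\le w .
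\end{equation}
Together, (\ref{G})--(\ref{law}) are the exact formula (13) of \cite{Abr}, with the sign of the argument restored.

The function $g$ increases on $(0,1]$ and satisfies $g(u)=g(1/u)$. Hence $g\le g(1)$ and $G(v)\le g(1)v$. As $a\to\infty$ we have $g(u)/g(1)\to1$ for every $u>0$, so $G(v)/(g(1)v)\to1$ by bounded convergence. Since $V$ takes finitely many values, (\ref{EV}) gives the following statement. Obtaining a prefactor from the density of the tilted variable in this way is a standard device \cite{BR,SMG}.

\begin{corollary}
For $d\ge1$,
\[
P_e(d,w)\le\frac{e^{-rd\gamma_b}A^w}{\sqrt{4\pi rd\gamma_b}} .
\]
The ratio of the two sides tends to one as $\gamma_b\to\infty$ with $r,d,w,\rho,\tilde\rho$ fixed.
\end{corollary}

We turn to the approximation $P_e(d,w)\simeq G(1)A^w$, which is equation (21) of \cite{Abr}. Setting $F(v)=G(1)v-G(v)$, we have
\[
G(1)A^w-P_e(d,w)=\E F(V).
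\]
We show that this is nonnegative when $A\le1$, by pairing the values $v$ and $1/v$ of $V$.

Let $0<v<1$. The function $G$ is convex on $[0,1]$ and $G(0)=0$, so $F(v)\ge0$. Moreover,
\begin{align*}
F(v)+vF(1/v)&=[G(1)-G(v)]-v\,[G(1/v)-G(1)]\\
&=(1-v)\int_0^1\big[g(1-\tau+\tau v)-g(1-\tau+\tau/v)\big]\,d\tau .
\end{align*}
The harmonic mean does not exceed the arithmetic mean, so $(1-\tau+\tau/v)^{-1}\le1-\tau+\tau v\le1$. By the symmetry and monotonicity of $g$, the integrand is nonnegative. We have thus checked the two endpoints of the following inequality, which is affine in $\lambda$:
\begin{equation}\label{pair}
F(v)+\lambda F(1/v)\ge0\qquad\text{for }0\le\lambda\le v<1,\ v>0 .
\end{equation}

If $\theta=1$, then $V=1$ and $\E F(V)=F(1)=0$. Replacing $(\rho,\tilde\rho)$ by $(1-\rho,1-\tilde\rho)$ inverts $\theta$ and changes neither $A$ nor the law of $V$, so we may assume $\theta<1$. The identity
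\begin{equation}\label{A1}
1-A=\frac{1-\theta}{\theta}\,\big[\rho\theta-(1-\rho)\big]
\end{equation}
shows that $A\le1$ is then equivalent to $1-\rho\le\rho\theta$, which in particular forces $\rho>0$. For $j<w/2$ put $v_j=\theta^{\,w-2j}$ and $\lambda_j=((1-\rho)/\rho)^{w-2j}$. Then $\lambda_j\le v_j<1$, and $p_{w-j}=\lambda_jp_j$ by (\ref{law}). The term $j=w/2$, if present, contributes $F(1)=0$. Hence (\ref{pair}) gives
\[
\E F(V)=\sum_{0\le j<w/2}p_j\,\big[F(v_j)+\lambda_jF(1/v_j)\big]\ge0 ,
\]
and we have proved the following.

\begin{theorem}\label{T2}
If $d\ge1$ and $A\le1$, then for all $w\ge0$ and $\gamma_b>0$,
\begin{equation}\label{erfcb}
P_e(d,w)\le\frac12\erfc\big(\sqrt{rd\gamma_b}\big)\,A^w .
\end{equation}
\end{theorem}

For $\frac12\le\rho<1$ and $\tilde\rho\ge\frac12$, (\ref{A1}) shows that $A\le1$ holds exactly when $\tilde L\le2\ln\frac{\rho}{1-\rho}$. The decoder may therefore overestimate the log-likelihood ratio of the API by a factor of two. As an example, for $\rho=0.9$ the theorem covers every $\tilde\rho$ between $1/2$ and $81/82$.

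\section{Uncoded transmission}

Without coding we have $r=d=w=1$, and $P_e(1,1)$ is the bit error probability. By Theorem \ref{T2} it is at most $\frac12\erfc(\sqrt{\gamma_b})A$ whenever $A\le1$.

This case also shows that the hypothesis $A\le1$ cannot simply be dropped. Let the API be useless, $\rho=1/2$, and let $\theta=e^{-t}$ with $t\ne0$, so that $A=\cosh t>1$. From (\ref{G}) we get $\frac{d}{dt}G(e^t)=g(1)(1+t+O(t^2))$ as $t\to0$. Therefore
\[
P_e(1,1)-G(1)A=\frac{G(e^{t})+G(e^{-t})}2-G(1)\cosh t=\frac{g(1)-G(1)}2\,t^2+O(t^3).
\]
Since $g<g(1)$ on $(0,1)$, we have $G(1)<g(1)$. Thus, at any fixed $\gamma_b$, (\ref{erfcb}) fails for all sufficiently small $t\ne0$.

\section{Coded transmission}

We now derive the union bounds that follow from the pairwise bound, as in \cite{Abr}. They concern the decoder which maximizes (\ref{metric}) exactly, and not its iterative approximations.

\subsection{Linear codes}

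Consider an injective linear encoder, such as that of a terminated convolutional code or of a turbo code with a given interleaver. Let $B_{w,d}$ count the nonzero messages of weight $w$ whose codewords have weight $d$, and let $B(W,D)=\sum B_{w,d}W^wD^d$. By linearity, every message has $B_{w,d}$ competitors at distances $(d,w)$. Choosing one of them causes $w$ bit errors. Theorem \ref{T1} therefore bounds the bit error probability by
\[
P_{e,b}\le\sum_{w,d}\frac wk\,B_{w,d}\,e^{-rd\gamma_b}A^w
=\frac Ak\,\frac{\partial B}{\partial W}\bigg|_{W=A,\ D=e^{-r\gamma_b}} .
\]
If $A\le1$, Theorem \ref{T2} allows us to replace $e^{-rd\gamma_b}$ in the sum by $\frac12\erfc(\sqrt{rd\gamma_b})$. In that range, the usual union bound without API remains a valid bound after each of its terms is multiplied by $A^w$.

\subsection{Random codes}

Let the $2^k$ codewords be drawn independently and uniformly from $\{0,1\}^n$. For two distinct messages, $d$ is binomial with parameters $n$ and $1/2$. All pairs $(d,w)$ with $0\le d\le n$ and $1\le w\le k$ now occur, so Theorem \ref{T1} is needed in its full range. Summing it over the competitors bounds the average word error probability by
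\[
\Big(\frac{1+e^{-r\gamma_b}}2\Big)^{n}\sum_{w=1}^k\binom kwA^w
<2^{-n[R_1-r\log_2(1+A)]},\qquad R_1=\log_2\frac2{1+e^{-r\gamma_b}} .
\]
For fixed $r$, $\gamma_b$ and $A$, this tends to zero as $n\to\infty$ whenever $r\log_2(1+A)<R_1$, which is the cutoff rate condition of \cite{Abr}.

\section{Conclusions}

The pairwise error bound of \cite{Abr} follows from writing both channel densities relative to their midpoint and replacing $Z$ by $V$ on the error event. The proof holds for all distances, signal-to-noise ratios and fixed reliability estimates. For $d\ge1$, keeping the integral gives the exact prefactor at high signal-to-noise ratio and, when $A\le1$, turns the $\erfc$ approximation of \cite{Abr} into a bound. That bound can fail for $A>1$, and we have not determined the exact set of parameters for which it holds.

\end{document}
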